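# NOISE THRESHOLDS FOR POLYTOPIC MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polytopic Matrix Factorization (PMF) recovers latent vectors in a polytope from their mixtures by determinant maximization (Det-Max). Its identifiability theory requires exact data. This article treats data whose convex hull lies, up to a relative tolerance $\varepsilon$, between the polytope and its intersection with an inflated inscribed ellipsoid.

For every polytope, Det-Max finds the directions of the facets tangent to the inscribed ellipsoid with truncated average error at most $6\varepsilon/\tau$. Here $\tau$ is the radius of the facet patches covered by the data, and the dimension $r$ enters only through $\tau$. For even $r$ and small enough inflation and tolerance, no estimator improves this bound by more than a factor of 12.

For the four standard polytopes and a fixed inflation of at most $\sqrt2$, we also find the worst-case noise level at which recovery of the whole mixing matrix breaks down. It has order $r^{-1/2}$ for the two boxes and the $\ell_1$ ball, and order $r^{-1}$ for the simplex. Det-Max reaches this limit for the boxes and the simplex. For the $\ell_1$ ball it falls short by a factor of order $\sqrt r$.

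***Index Terms*—** Polytopic Matrix Factorization, Nonnegative Matrix Factorization, Noise Robustness, Minimax Estimation

## 1. INTRODUCTION

Many unsupervised methods explain a data matrix as a mixture of latent vectors confined to a known domain. The domain is a simplex in minimum-volume Nonnegative Matrix Factorization (NMF) [3] and a box in Bounded Component Analysis [4]. Since only the domain is prescribed, the latent components may be dependent.

PMF [2] allows other polytopes. Tatli and Erdogan [1] showed that, for sufficiently scattered samples, the symmetries of the polytope are the only ambiguity of Det-Max. Their condition uses the Maximum Volume Inscribed Ellipsoid (MVIE), which also appears in [6] for the simplex. Later work tests the symmetry condition [8], constrains both factors [9], and derives noisy formulations from a Bayesian model [10].

Sufficient scattering is fragile. It requires samples exactly on the facets and none outside, so arbitrarily small noise can destroy it. The closest work on this issue is that of Barbarino, Gillis and Saha [7], who prove robustness for the simplex under an expanded scattering condition, related to the purity level of [5]. Their general error bound grows like the square root of the noise, and they obtain a linear bound for nearly separable data.

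This article asks how much noise a polytope tolerates, and whether Det-Max makes full use of that tolerance. All answers assume the approximate scattering condition of Definition 3.1, with inflation $\rho$ and tolerance $\varepsilon$.

- For every polytope, the average facet error of Det-Max is at most $6\varepsilon/\tau$. A matching lower bound holds for even $r$ and small $\rho-1$ and $\varepsilon$ (Theorem 1).
- Near the true solution, every stationary point has mixing error linear in $\varepsilon$. For small $\varepsilon$ this covers all global solutions, provided the inflated ellipsoid reaches every facet (Theorem 2).
- For centrally symmetric polytopes, linear programs refine a warm start to mixing error $O(\varepsilon\sqrt r/\tau)$ (Theorem 3).
- For the standard polytopes, Theorems 4 and 5 give the thresholds in Table 1.

| Polytope | Best estimator | Det-Max |
|---|---|---|
| Antisparse, signed or nonnegative (box) | $r^{-1/2}$ | $r^{-1/2}$ |
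| Nonnegative sparse (simplex) | $r^{-1}$ | $r^{-1}$ |
| Sparse ($\ell_1$ ball) | $r^{-1/2}$ | $r^{-1}$ |

Table 1: Order of the largest $\varepsilon$ for which the worst-case mixing error stays below a small constant, for fixed $\rho\in(1,\sqrt2]$.

These are guarantees for estimators. We do not claim a polynomial-time algorithm without a warm start.

Section 2 gives the data model, and Section 3 collects definitions and lemmas. Section 4 proves the theorems. Section 5 presents examples, and Section 6 concludes. Table 2 lists the notation.

| Notation | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm, Frobenius norm |
| $\mathcal B_p$ | unit $\ell_p$ ball |
| $h_{\mathcal K}(w)$ | $\max_{x\in\mathcal K}\langle w,x\rangle$ |
| $\mathcal K^*$ | polar of $\mathcal K$ about the origin |
| $\delta(a)$ | distance from $a$ to the nearest coordinate axis |
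| $\psi(t)$ | $t-1-\log t$ |
| $\lesssim$ | at most, up to a constant factor |

Table 2: Notation

## 2. NOISY PMF DATA MODEL

Let $\mathcal P\subset\Re^r$, $r\ge2$, be a full-dimensional polytope. We choose latent coordinates in which its MVIE is $\mathcal B_2$. The observations are

$$Y=H_gX+h\mathbf 1^T,\qquad X=S_g+Z,$$

where

- $H_g\in\Re^{r\times r}$ is an unknown invertible matrix and $h$ is an unknown offset;
- the $N$ columns of $S_g$ are the source vectors;
- $Z$ is the noise, expressed in latent coordinates.

An overdetermined mixture takes this form after any projection to $\Re^r$ that is injective on the range of the mixing matrix. We write $\mathcal K=\mathrm{conv}(X)$.

An estimator returns a separator $y\mapsto Wy+w_0$. The resulting *global map* from latent vectors to outputs is $x\mapsto Ax+b$, with $A=WH_g$.

The affine symmetries of $\mathcal P$ preserve the MVIE, so they form a finite orthogonal group $\mathrm{Aut}(\mathcal P)$. The goal is to bring $A$ close to this group. It consists of the signed permutations for $\mathcal B_\infty$ and $\sqrt r\,\mathcal B_1$, and of the vertex permutations for the simplex. Because the offset is free, the two boxes are equivalent.

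## 3. FUNDAMENTAL DEFINITIONS AND PROPERTIES

Let $\mathcal U$ be the set of unit normals of the facets that touch $\mathcal B_2$. We call $\mathcal P$ *tangential* if all its facets do so. John's theorem [11, 12] provides at most $r(r+3)/2$ vectors $u_i\in\mathcal U$ and weights $\lambda_i>0$ with

$$\sum_i\lambda_iu_i=0,\qquad \sum_i\lambda_iu_iu_i^T=I,\qquad \sum_i\lambda_i=r. \tag{1}$$

Any finite decomposition of this form may be used below. By Cauchy–Schwarz, all vectors $d_i$ satisfy

$$\Big\|\sum_i\lambda_iu_id_i^T\Big\|_F^2\le\sum_i\lambda_i\|d_i\|^2. \tag{2}$$

**Definition 3.1.** *Approximately Scattered Model: Let $\rho>1$, $0\le\varepsilon\le1$ and $\mathcal C=\mathcal P\cap\rho\mathcal B_2$. The model is $(\rho,\varepsilon)$-scattered if*

$$e^{-\varepsilon}\mathcal C\subseteq\mathcal K\subseteq e^{\varepsilon}\mathcal P .$$

This contains the setting of [1]. There, the facet hyperplanes of $\mathcal K$ that touch $\mathcal B_2$ are exactly those of $\mathcal P$. Thus $\mathcal P$ is tangential, and the finitely many other facet hyperplanes of $\mathcal K$ are at distance at least some $\rho>1$. The model is therefore $(\rho,0)$-scattered.

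**Definition 3.2.** *Det-Max Criterion: Maximize $|\det W|$ subject to $WY_{:,j}+w_0\in e^\varepsilon\mathcal P$ for all $j$.*

The factor $e^\varepsilon$ only rescales the solution. It makes the identity global map feasible, so every solution has $|\det A|\ge1$.

**Definition 3.3.** *Patch Radius: Let $\rho_{\mathcal P}$ be the smaller of $\sqrt2$ and the distance from the origin to the proper faces of $\mathcal P$ other than the touching facets. Put*

$$\bar\rho=\min(\rho,\rho_{\mathcal P}),\qquad \tau=\sqrt{\bar\rho^2-1},\qquad \phi=\arctan\tau .$$

A contact point lies on only one facet, so $\rho_{\mathcal P}>1$ and $0<\tau\le1$. Boxes and simplices have $\rho_{\mathcal P}=\sqrt2$ in every dimension. The $\ell_1$ ball has $\rho_{\mathcal P}^2=r/(r-1)$, and we analyze it separately.

**Definition 3.4.** *Errors: Let $\theta_i$ be the angle from $A^Tu_i$ to the nearest element of $\mathcal U$. The facet error and the mixing error are*

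$$F(A)=\frac1r\sum_i\lambda_i\min(\theta_i,\phi),\qquad D(A)=\min_{G\in\mathrm{Aut}(\mathcal P)}\|A-G\|_F .$$

*The minimax error is the infimum over estimators of the worst error over $(\rho,\varepsilon)$-scattered models, with $N$ arbitrary. Estimators may know $\mathcal P$, $\rho$ and $\varepsilon$.*

The vectors $A^Tu_i$ are facet normals of the fitted polytope, viewed in latent coordinates. The first lemma shows which imperfections the tolerance covers.

**Lemma 1.** *Sources of Tolerance:*

*(a) If $\mathcal C\subseteq\mathrm{conv}(S_g)\subseteq\mathcal P$ and the columns of $Z$ have norm at most $1-e^{-\varepsilon}$, the model is $(\rho,\varepsilon)$-scattered.*

*(b) If the inclusions of Definition 3.1 hold for a convex domain between $e^{-\eta}\mathcal P$ and $e^{\eta}\mathcal P$, they hold for $\mathcal P$ with tolerance $\varepsilon+\eta$.*

*(c) Let $\mathcal P$ have $m$ facets. Let the sources be i.i.d. in $\mathcal P$, with probability at least $p$ in each closed halfspace meeting $e^{-\varepsilon}\mathcal C$. Let the noise be i.i.d. centered Gaussian, independent of the sources, with covariance at most $\nu^2I$. The model is $(\rho,\varepsilon)$-scattered with probability at least $1-2\eta$ if*

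$$N\ge C\,\frac{r\log(2/p)+\log(1/\eta)}{p},\qquad \nu\sqrt{2\log(Nm/\eta)}\le\varepsilon,$$

*where $C$ is an absolute constant.*

*Proof.* Parts (a) and (b) follow by comparing support functions and using $\mathcal B_2\subseteq\mathcal C$.

In (c), the outer inclusion is a Gaussian union bound. Each halfspace meeting $e^{-\varepsilon}\mathcal C$ receives a noisy sample with probability at least $p/2$. Halfspaces have VC dimension $r+1$, so the $\epsilon$-net theorem [13] shows that the stated $N$ samples hit all of them with probability $1-\eta$. Separation gives the inner inclusion. □

**Lemma 2.** *Support Function of $\mathcal C$: For $u\in\mathcal U$ and every $w$,*

$$h_{\mathcal C}(w)\ge\langle w,u\rangle+\tau\|w-\langle w,u\rangle u\|. \tag{3}$$

*Distinct elements of $\mathcal U$ make an angle of at least $2\phi$. A unit vector $w$ at angle $\theta$ from $\mathcal U$ satisfies*

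$$\log h_{\mathcal C}(w)\ge\frac\tau3\min(\theta,\phi). \tag{4}$$

*If $\mathcal P$ is tangential, it also satisfies $\log h_{\mathcal C}(w)\ge\min(\log\rho,\theta^2/2)$.*

*Proof.* The relative boundary of the facet through $u$ is at distance at least $\bar\rho$ from the origin. Hence the disc $\{u+y:y\perp u,\ \|y\|\le\tau\}$ lies in $\mathcal C$, which gives (3). Applying (3) to another element of $\mathcal U$, at angle $\alpha$ from $u$, gives $\cos\alpha+\tau\sin\alpha\le1$. Thus $\alpha\ge2\phi$.

For $\theta\le\phi$, (3) gives $h_{\mathcal C}(w)\ge\bar\rho\cos(\phi-\theta)$. The logarithm of this bound is concave in $\theta$ and rises from $0$ to $\log\bar\rho$. For $\theta\ge\phi$, the ray through $w$ cannot leave $\mathcal P$ before distance $\bar\rho$, so $h_{\mathcal C}(w)\ge\bar\rho$. Since $\log\bar\rho\ge\tau^2/3\ge\tau\phi/3$, (4) follows.

In the tangential case, the ray leaves $\mathcal P$ at distance $1/\cos\theta\ge e^{\theta^2/2}$. □

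The next lemma charges each misplaced facet against the determinant. It refines the classical argument for the maximality of the MVIE [12].

**Lemma 3.** *Determinant Inequality: Suppose $A\mathcal C+b\subseteq\mathcal P$, with $A$ invertible. Put $w_i=A^Tu_i$ and $\Delta=-\log|\det A|$, and let $\sigma_k$ be the singular values of $A$. Then*

$$\sum_i\lambda_i\log h_{\mathcal C}(w_i/\|w_i\|)\le\Delta,\qquad \sum_k\psi(\sigma_k)\le\Delta, \tag{5}$$

$$r-\Delta\le\sum_k\sigma_k\le\sum_i\lambda_i\|w_i\|\le r. \tag{6}$$

*Proof.* The inclusion gives $h_{\mathcal C}(w_i)+\langle u_i,b\rangle\le1$. By (1), $\sum_i\lambda_ih_{\mathcal C}(w_i)\le r$, and so $\sum_i\lambda_i\log h_{\mathcal C}(w_i)\le0$.

Jensen's inequality gives $\log\|w_i\|^2\ge u_i^T\log(AA^T)u_i$. Summing yields $\sum_i\lambda_i\log\|w_i\|\ge-\Delta$. Subtracting this from the previous bound proves the first claim.

Next, $u_i^T(AA^T)^{1/2}u_i\le\|w_i\|\le h_{\mathcal C}(w_i)$ gives the last two inequalities in (6). The remaining claims follow from $0\le\sum_k\psi(\sigma_k)=\sum_k\sigma_k-r+\Delta$. □

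**Lemma 4.** *Trace Inequality: Suppose $A\mathcal C+b\subseteq\mathcal P$. Put $E=A-I$ and $t=-\mathrm{tr}\,E$. Then*

$$\|E\|_F\le\frac{4t}\tau,\qquad \|E\|_F^2\le\frac{2t}\tau\,(2\|E\|+\|b\|).$$

*Proof.* Put $f_i=E^Tu_i+\langle u_i,b\rangle u_i$ and $t_i=-\langle f_i,u_i\rangle$. By (3), the component of $f_i$ orthogonal to $u_i$ has norm at most $t_i/\tau$. Hence $\|f_i\|\le2t_i/\tau$. From (1),

$$\sum_i\lambda_it_i=t,\qquad b=\sum_i\lambda_if_i,\qquad E=\sum_i\lambda_iu_if_i^T-\sum_i\lambda_i\langle u_i,b\rangle u_iu_i^T .$$

Thus $\|b\|\le2t/\tau$. In the expression for $E$, the first sum has nuclear norm at most $2t/\tau$. The second has Frobenius norm at most $\|b\|$, by (2). This proves the first bound.

Taking the inner product of that expression with $E$ gives $\|E\|_F^2\le(2t/\tau)\|E\|+\|E\|_F\|b\|$. The second bound follows from $2\|E\|_F\|b\|\le\|E\|_F^2+\|b\|^2$. □

Our lower bounds use the standard device of two indistinguishable models.

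**Lemma 5.** *Two Explanations: Let $T$ be an invertible affine map with linear part $L$. Suppose $T(\mathcal C)$ and $T^{-1}(\mathcal C)$ lie in the interior of $e^\varepsilon\mathcal P$. Then two $(\rho,\varepsilon)$-scattered models produce the same observations. An estimator with global matrix $A$ in the first has global matrix $AL^{-1}$ in the second.*

*Proof.* Choose a polytope $\mathcal Q$ with $\mathcal C\subseteq\mathcal Q\subseteq\mathcal P$, so close to $\mathcal C$ that $T^{\pm1}(\mathcal Q)\subseteq e^\varepsilon\mathcal P$. Let $Y$ list the vertices of $\mathcal Q$ and $T^{-1}(\mathcal Q)$. Take the latent matrices $Y$ and $T(Y)$. □

Each of these latent matrices becomes $(\rho,0)$-scattered when its columns outside $\mathcal P$ are multiplied by $e^{-\varepsilon}$. The lower bounds therefore need only additive noise of relative size $\varepsilon$.

## 4. ROBUST PMF

For a feasible point of Det-Max, put $A'=e^{-2\varepsilon}A$ and $b'=e^{-\varepsilon}b$. Then $A'\mathcal C+b'\subseteq\mathcal P$, so Lemmas 3 and 4 apply to $A'$. At a solution,

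$$\Delta=-\log|\det A'|\le2\varepsilon r. \tag{7}$$

Replacing $X$ by $GX$, with $G\in\mathrm{Aut}(\mathcal P)$, preserves Definition 3.1 and changes $A$ to $AG^{-1}$. We use this to take $G=I$ when convenient.

**Theorem 1.** *Facet Recovery for Every Polytope:*

*(a) In every $(\rho,\varepsilon)$-scattered model, every Det-Max solution satisfies*

$$F(A)\le\frac{6\varepsilon}\tau,\qquad \frac1r\sum_k\psi(\sigma_k(A'))\le2\varepsilon .$$

*(b) If $r$ is even, $\rho\le\rho_{\mathcal P}$ and $0<\varepsilon\le\tau\phi$, the minimax facet error is at least $\varepsilon/(2\tau)$.*

*Proof.* Part (a) follows from (4), (5) and (7).

For (b), let $w$ be a unit vector at angle $\theta\le\phi$ from $u\in\mathcal U$. The maximum of $\langle w,x\rangle$ subject to $\|x\|\le\rho$ and $\langle u,x\rangle\le1$ is $\cos\theta+\tau\sin\theta$. Consequently, when $\rho\le\rho_{\mathcal P}$, any rotation $R$ that turns every vector by at most $\theta\le\phi$ satisfies

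$$R^{\pm1}\mathcal C\subseteq(1+\tau\theta)\mathcal P. \tag{8}$$

Take $\theta=\varepsilon/\tau$, and let $R$ rotate $r/2$ orthogonal planes by $\theta$. Lemma 5 applies to $R$. Every vector turns by exactly $\theta$, so by Lemma 2 the angular distance between $\mathcal U$ and $R^{-1}\mathcal U$ is at least $\min(\theta,2\phi-\theta)=\theta$. The triangle inequality, applied to each $A^Tu_i$, gives $F(A)+F(AR^{-1})\ge\theta$. □

We next turn to the whole matrix. The feasible set of Det-Max is convex. A feasible point is *stationary* if the derivative of $\log|\det W|$ toward every feasible point is nonpositive.

**Theorem 2.** *Linear Stability of Stationary Points and Solutions: Consider a $(\rho,\varepsilon)$-scattered model.*

*(a) Let $\varepsilon\le\tau/64$. If a stationary point has $\|A-G\|+\|b\|\le\tau/64$ for some $G\in\mathrm{Aut}(\mathcal P)$, then $D(A)\le20\varepsilon r/\tau$.*

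*(b) Suppose the interior of $\rho\mathcal B_2$ meets every facet, as it does for tangential $\mathcal P$. There is $\varepsilon_0(\mathcal P,\rho)>0$ such that this bound holds for all Det-Max solutions when $\varepsilon\le\varepsilon_0$.*

*Proof.* (a) Take $G=I$, $E=A'-I$ and $t=-\mathrm{tr}\,E$. The assumptions give $2\|E\|+\|b'\|\le\tau/8$, so Lemma 4 gives $\|E\|_F^2\le t/4$.

Stationarity toward the identity global map says $\mathrm{tr}\,A^{-1}\le r$. Since $A'^{-1}=I-E+A'^{-1}E^2$ and $\|A'^{-1}\|\le2$,

$$e^{2\varepsilon}r\ge\mathrm{tr}\,A'^{-1}\ge r+t-2\|E\|_F^2\ge r+t/2 .$$

Thus $t\le4.2\,\varepsilon r$, and Lemma 4 gives $\|E\|_F\le17\varepsilon r/\tau$. Finally, $\|A-A'\|_F\le3\varepsilon\sqrt r$.

(b) The affine maps sending $\mathcal C$ into $\mathcal P$ form a compact set. Consider a limit $(A,b)$ of maps $(A',b')$ arising from solutions as $\varepsilon\to0$. By (5) and (7), $A$ is orthogonal. Uniqueness of the MVIE gives $b=0$.

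Hence $A\mathcal C\subseteq\mathcal P\cap\rho\mathcal B_2=\mathcal C$, with equality by volume. The flat pieces of the boundary of $\mathcal C$ span exactly the facet hyperplanes of $\mathcal P$, so $A\in\mathrm{Aut}(\mathcal P)$. Therefore (a) applies to all solutions once $\varepsilon$ is small. □

At $\varepsilon=0$, part (b) gives exact recovery up to symmetry. It includes nontangential polytopes, for which the scattering condition of [1] cannot hold.

For centrally symmetric polytopes, one round of linear programs replaces the factor $r$ by $\sqrt r$. Given an invertible $W_0$, solve for each $u_i$

$$w_i\in\arg\max\big\{\langle w,W_0^{-1}u_i\rangle:\ \langle w,Y_{:,j}-Y_{:,l}\rangle\le2e^\varepsilon\ \ \forall j,l\big\},$$

and return $W=\sum_i\lambda_iu_iw_i^T$.

**Theorem 3.** *Optimal Refinement: Let $\mathcal P=-\mathcal P$.*

*(a) In a $(\rho,\varepsilon)$-scattered model, suppose $\|W_0H_g-G\|\le\tau/8$ for some $G\in\mathrm{Aut}(\mathcal P)$. Then the refinement has $D(A)\le4(e^{2\varepsilon}-1)\sqrt r/\tau$.*

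*(b) If $\mathcal P$ is tangential, $\rho\le\rho_{\mathcal P}$, and $\varepsilon$ is small enough in terms of $\mathcal P$ and $\rho$, the minimax mixing error lies between $\varepsilon\sqrt r/(4\tau)$ and $9\varepsilon\sqrt r/\tau$.*

*Proof.* (a) Take $G=I$ and put $\eta=e^{2\varepsilon}-1$. Write $H_g^Tw_i=u_i+d_i$, where $d_i=\alpha u_i+d_\perp$ and $d_\perp\perp u_i$.

Feasibility gives $h_{\mathcal C}(u_i+d_i)\le1+\eta$, so (3) yields $\alpha+\tau\|d_\perp\|\le\eta$. The choice $d_i=0$ is feasible, and $\|(W_0H_g)^{-1}u_i-u_i\|\le\tau/4$. Optimality therefore yields $\alpha\ge-\tau\|d_i\|/4$.

Both $|\alpha|$ and $\tau\|d_\perp\|$ are thus at most $\eta+\tau\|d_i\|/4$, which gives $\|d_i\|\le4\eta/\tau$. Apply (2) to $A-I=\sum_i\lambda_iu_id_i^T$.

(b) By Theorem 2, Det-Max supplies a suitable $W_0$. For the lower bound, let $R$ rotate $\lfloor r/2\rfloor$ orthogonal planes by $\theta=\varepsilon/\tau$, and apply (8) and Lemma 5. For every $A$,

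$$D(A)+D(AR^{-1})\ge D(R). \tag{9}$$

Since $\mathrm{Aut}(\mathcal P)$ is finite, $D(R)=\|R-I\|_F\ge\theta\sqrt r/2$ for small $\theta$. □

The constant $\varepsilon_0$ above is not explicit. For the standard polytopes we now determine the admissible noise, starting with the simplex, which is the setting of minimum-volume NMF.

**Theorem 4.** *Det-Max is Minimax for the Simplex: Let $\mathcal P$ be a simplex and $\rho\le\sqrt2$. If $0<\varepsilon r\le\tau^2$, the minimax mixing error is at least $\varepsilon r/(32\tau)$. If $\varepsilon r\le c\tau^2$, for an absolute $c>0$, every Det-Max solution in a $(\rho,\varepsilon)$-scattered model has $D(A)\le20\varepsilon r/\tau$.*

*Proof.* The normals $u_0,\dots,u_r$ have pairwise inner products $-1/r$ and weights $r/(r+1)$.

*Upper bound.* We have $\Delta\le2c\tau^2$. For small $c$, (4) and (5) give $\theta_i\le9c\tau<\phi$ and $\sum_i\lambda_i\theta_i^2\le\Delta$. They also place all singular values of $A'$ in $[0.9,1.1]$.

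Each $w_i=A'^Tu_i$ is then within $1/5$ of a normal. These normals are distinct, since $\|w_i-w_j\|\ge0.9\sqrt2$. Every permutation of the normals comes from a symmetry, so we may assume that $w_i$ is near $u_i$. By (6),

$$r-\mathrm{tr}\,A'=\sum_i\lambda_i(1-\|w_i\|\cos\theta_i)\le2\Delta .$$

Lemma 4 gives $\|A'-I\|_F\le16\varepsilon r/\tau$. Again $\|A-A'\|_F\le3\varepsilon\sqrt r$.

*Lower bound.* Put $\ell_i(x)=1-\langle u_i,x\rangle$ and $a=1+1/r$. Let $T_{\beta,m}$ fix the point $u_0$, scale the direction $u_0$ by $m$, and scale its orthogonal complement by $\beta$. With $\mu=(\beta-m)/r$, substitution gives

$$\ell_0\circ T_{\beta,m}=m\ell_0,\qquad \ell_i\circ T_{\beta,m}=\beta\ell_i+\mu(\ell_0-a)+a(1-\beta+\mu)\quad(i\ge1).$$

Put $\eta=\varepsilon/(8\tau)$, so that $r\eta\le\tau/8$. Take $T=T_{1+\eta,\,m}$ with $m=1-(r-1)\eta$.

- For $T$, we have $\mu=\eta$ and $1-\beta+\mu=0$.
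- For $T^{-1}$, we have $\mu=-\eta/(m(1+\eta))$ and $1-\beta+\mu=(r-1)\eta\mu$.

In both cases $\beta\ge1/2$, $|\mu|\le2\eta$ and $a|1-\beta+\mu|\le\eta\tau$.

For $x\in\mathcal C$ and $i\ge1$, we have $|\ell_0(x)-a|\le\|x-u_i\|\le\tau+\sqrt{2\ell_i(x)}$. Hence, on $\mathcal C$,

$$\ell_i\circ T^{\pm1}\ge\ell_i/2-2\eta\sqrt{2\ell_i}-3\eta\tau\ge-4\eta^2-3\eta\tau\ge-\varepsilon/2 .$$

Lemma 5 applies. With $L$ the linear part of $T$, we have $D(A)\ge\big|\|Au_0\|-1\big|$ and $D(AL^{-1})\ge\big|\|Au_0\|/m-1\big|$. The larger of these is at least $(1-m)/2\ge\varepsilon r/(32\tau)$. □

For the box and the $\ell_1$ ball, we use a cancellation between a matrix and its inverse.

**Lemma 6.** *Two-Sided Rigidity: Let $0<\gamma\le1$. Suppose each of the $2r$ rows $a$ of $A$ and $V=A^{-1}$ satisfies*

$$\|a\|+\gamma\delta(a)\le1+z(a),\qquad z(a)\ge0. \tag{10}$$

*Put $\zeta^2=\sum_az(a)^2$. Then $\|A-\Pi\|_F\lesssim\zeta$ for some signed permutation $\Pi$, with a constant depending only on $\gamma$.*

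*Proof.* Let $a_i$ and $b_j$ be the rows of $A$ and $V$, and let $v_i$ be the columns of $V$. Put $x_i=\|a_i-v_i\|$. Since $\langle a_i,v_i\rangle=1$,

$$J:=\sum_ix_i^2=\sum_{\text{all }2r\text{ rows}}(\|a\|^2-1). \tag{11}$$

Put $\eta=\gamma/8$. Call a row *diffuse* if $\delta(a)>\eta$, and let $n$ count the diffuse rows.

*Pairing.* Suppose $a_i$ is not diffuse and $x_i\le\eta$. Then $\|a_i\|\ge1-\eta$. Its largest entry satisfies $|A_{ij}|\ge1-2\eta$, and so $|V_{ji}|\ge1-3\eta>1/2$. If $b_j$ is not diffuse either, pair $a_i$ with $b_j$. In that case $V_{ji}$ is the largest entry of $b_j$, so the pairs are disjoint.

A diffuse $b_j$ blocks at most $4\|b_j\|^2\le8+8z(b_j)^2$ indices $i$. The number $M$ of unpaired rows therefore satisfies $M\lesssim n+J+\zeta^2$.

*Paired rows.* Write $\alpha=A_{ij}$, $\beta=V_{ji}$, $\delta=\delta(a_i)$, $\delta'=\delta(b_j)$ and $z=z(a_i)+z(b_j)$. From $\langle a_i,v_i\rangle=1$,

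$$|1-\alpha\beta|\le\delta(\delta+x_i)\le\gamma\delta/4 .$$

Thus $|\alpha|+|\beta|\ge2-\gamma\delta/2$. Adding the two instances of (10) gives $\delta+\delta'\le2z/\gamma$. It follows that $|\alpha|$ and $|\beta|$ are $1+O(z)$. The pair contributes

$$(\alpha-\beta)^2+2(\alpha\beta-1)+\delta^2+\delta'^2\lesssim z^2+zx_i$$

to (11).

*Unpaired rows.* These include all diffuse rows. Considering $z(a)<\gamma\eta/2$ and its complement separately, (10) gives

$$\|a\|^2-1+\tfrac{\gamma\eta}2\,\mathbf 1_{\{a\text{ diffuse}\}}\le3z(a)+z(a)^2 .$$

Summing over all rows and using Cauchy–Schwarz,

$$J+n\lesssim\zeta^2+\zeta(\sqrt J+\sqrt M)\lesssim\zeta^2+\zeta\sqrt{J+n}.$$

Hence $J+n\lesssim\zeta^2$ and $M\lesssim\zeta^2$. Extend the pairing, with the signs of the $A_{ij}$, to a signed permutation. A paired row has squared error $O(z^2)$, and an unpaired row has squared error $O(1+z(a)^2)$. □

**Theorem 5.** *Thresholds for the Box and the $\ell_1$ Ball: Fix $\rho\in(1,\sqrt2]$ and consider $(\rho,\varepsilon)$-scattered models with $0<\varepsilon\le c$. All constants, including $c>0$, depend only on $\rho$.*

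*(a) For $\mathcal P=\mathcal B_\infty$ and $\mathcal P=\sqrt r\,\mathcal B_1$, the minimax mixing error has order $\varepsilon\sqrt r$. Any separator whose outputs are themselves $(\rho,\varepsilon)$-scattered attains this order.*

*(b) For the box, Det-Max has $D(A)\lesssim\varepsilon\sqrt r$ whenever $\varepsilon\le c/\sqrt r$.*

*(c) For the $\ell_1$ ball, Det-Max has $D(A)\lesssim\sqrt{\varepsilon r}$. If $\varepsilon\ge2/r$, this order is attained in a model that contains every vertex of $\mathcal P$. In that model, every Det-Max solution has $2\lfloor\varepsilon r/2\rfloor$ outputs that mix two sources with weights of equal magnitude.*

*Proof.* Let $\xi$ be uniform on $\{-1,1\}^r$. For the $\ell_1$ ball we use the decomposition (1) with equal weights on all $\xi/\sqrt r$. Both polytopes are centrally symmetric, so offsets can be dropped from the inclusions below.

*(a), lower bound.* Let $R$ rotate $\lfloor r/2\rfloor$ coordinate planes by $\varepsilon/\rho$. It moves points of $\mathcal C$ by at most $\varepsilon$, and $D(R)\gtrsim\varepsilon\sqrt r$. Use Lemma 5 and (9).

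*(a), upper bound.* A separator with scattered outputs exists, namely the true one. Any such separator satisfies $A^{\pm1}\mathcal C\subseteq e^{2\varepsilon}\mathcal P$.

For the box, each row $a$ of $A^{\pm1}$ then has $h_{\mathcal C}(a)\le e^{2\varepsilon}$. By (4), $h_{\mathcal C}(a)\ge\|a\|+\gamma\delta(a)$ for some $\gamma=\gamma(\rho)\in(0,1]$. Lemma 6 gives the result.

For the $\ell_1$ ball, Lemma 3 applied to $e^{-2\varepsilon}A^{-1}$ gives $|\det A'|\ge e^{-4\varepsilon r}$, where $A'=e^{-2\varepsilon}A$. By (6), the vector $w=A'^T\xi/\sqrt r$ has $\mathbb E\|w\|\ge1-4\varepsilon$.

Also $w\in\mathcal C^*=\mathrm{conv}(\mathcal P^*\cup\rho^{-1}\mathcal B_2)$. If the ball has weight $t$ in this combination, then $\|w\|\le1-t(1-1/\rho)$ and $\mathrm{dist}(w,\mathcal P^*)\le t/\rho$. Hence $\mathbb E\,\mathrm{dist}(w,\mathcal P^*)\le4\varepsilon/(\rho-1)$. Since $\mathcal P^*=\mathcal B_\infty/\sqrt r$, Jensen's inequality gives

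$$\sum_{\text{columns }a\text{ of }A'}\big[\mathbb E(|\langle a,\xi\rangle|-1)_+\big]^2\lesssim\varepsilon^2r. \tag{12}$$

For any $a$, the variable $Q=\langle a,\xi\rangle^2-\|a\|^2$ has mean zero. Its variance is $q^2=2(\|a\|^4-\|a\|_4^4)\ge2\|a\|^2\delta(a)^2$. Bonami's inequality for quadratic polynomials [14] states that $\mathbb EQ^4\le81q^4$.

Hölder's inequality then gives $\mathbb EQ_+\ge q/18$. By Paley–Zygmund, $Q\ge q/36$ with probability at least $1/1296$. On that event, $|\langle a,\xi\rangle|\ge\|a\|+\delta(a)/60$. Therefore

$$\|a\|+\delta(a)/60\le1+1296\,\mathbb E(|\langle a,\xi\rangle|-1)_+ .$$

The same argument applies to $A^{-1}$. After undoing the factor $e^{-2\varepsilon}$, (12) verifies the hypothesis of Lemma 6 for $A^T$, with $\zeta\lesssim\varepsilon\sqrt r$.

*(b)* The rows $a_i$ of a Det-Max solution satisfy (10) with $z=e^{2\varepsilon}-1$. Let $d_i$ be the distance from $a_i$ to the nearest signed basis vector. Since $d_i\le|\|a_i\|-1|+2\delta(a_i)$, we obtain $\|a_i\|\le1+2z-\gamma d_i/3$.

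Choose a maximal set of rows with $d_i\le12z/\gamma$ and distinct nearest axes. After relabeling and sign changes, these rows form a matrix $[A_1\ A_2]=[I\ 0]+E$ with $\|E\|_F\lesssim\varepsilon\sqrt r$. For small $c$ we have $\|A_1^{-1}\|\le2$, so the volume they span is at most $|\det A_1|\,e^{2\|E\|_F^2}$.

The box constrains each row separately. Replacing all other rows by the missing basis vectors is therefore feasible, and so $|\det A|\ge|\det A_1|$. Let $q_i$ be the Gram–Schmidt lengths of the other rows, processed after the chosen ones. Then

$$\prod_iq_i\ge e^{-2\|E\|_F^2}>1/2 .$$

If $d_i>12z/\gamma$, then $q_i\le\|a_i\|\le1-\gamma d_i/6$. Otherwise the row shares an axis with a chosen row, so $q_i\le1/2$, which the product bound excludes.

Thus the other rows have $\sum d_i\lesssim\varepsilon^2r$. For small $c$, all $d_i$ are at most $1/4$. Two rows sharing an axis would again force some $q_i\le1/2$. The nearest signed basis vectors hence form a signed permutation, at distance $O(\varepsilon\sqrt r)$ from $A$.

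*(c), upper bound.* Here $w_i=A'^Tu_i$ has norm at most one, so $\sum_k\sigma_k^2\le r$. By (6),

$$\sum_k(\sigma_k-1)^2\le2\Delta,\qquad \sum_i\lambda_i(1-\|w_i\|)^2\le\Delta .$$

The last claim of Lemma 2 and (5) give $\sum_i\lambda_i\theta_i^2\lesssim\Delta$. Consequently,

$$\sum_{\text{columns }a\text{ of }A'}\mathbb E(|\langle a,\xi\rangle|-1)^2=\sum_i\lambda_i\,\mathrm{dist}(w_i,\mathcal U)^2\lesssim\Delta .$$

The Friedgut–Kalai–Naor theorem [15], applied to $\mathrm{sign}\langle a,\xi\rangle$, says that the squared distance from $a$ to a signed basis vector is at most an absolute constant times $\mathbb E(|\langle a,\xi\rangle|-1)^2$. Hence $\|A'-B\|_F^2\lesssim\Delta$ for some $B$ whose columns are signed basis vectors.

The corank of $B$ is at most its squared Frobenius distance to the orthogonal group, which is $O(\Delta)$. Changing that many columns makes $B$ a signed permutation. Now use (7) and $\|A-A'\|_F\lesssim\varepsilon\sqrt r$.

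*(c), lower bound.* Put $k=\lfloor\varepsilon r/2\rfloor$. Let $L$ act on $k$ disjoint coordinate pairs by $(s,t)\mapsto\frac12(s+t,s-t)$, and fix the other coordinates. Then $L\mathcal P\subseteq\mathcal P$. Also $\|L^{-T}\xi\|^2=r+2k$, so $L^{-1}\mathcal B_2\subseteq e^{\varepsilon/2}\mathcal P$.

Choose $\rho'>1$ and a polytope $\mathcal Q$ between $\mathcal P\cap\rho'\mathcal B_2$ and $\mathcal P\cap e^{\varepsilon/2}\mathcal B_2$. Let $X$ list the vertices of $\mathcal P$ and $L^{-1}\mathcal Q$. Then $\mathcal P\subseteq\mathcal K\subseteq e^\varepsilon\mathcal P$, while $LX$ is $(\rho',0)$-scattered.

By Theorem 2(b) at zero tolerance, every Det-Max solution is $A=e^\varepsilon GL$ for a signed permutation $G$. Its $2k$ mixed rows are each at distance at least $1/2$ from every signed basis vector. □

## 5. EXAMPLE

Consider first the triangular prism of [1], with two mutually sparse nonnegative sources and one signed source. More generally, take any product of simplices and intervals. Distinct facet normals have nonpositive inner products, so $\rho_{\mathcal P}=\sqrt2$. For $\rho=\sqrt2$, Theorem 1 gives $F(A)\le6\varepsilon$, whatever the number and sizes of the groups.

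An average guarantee still allows an individual source to be lost. For the box with $r\ge9$ and $\rho\le\sqrt2$, let $z=(0,1,\dots,1)^T/\sqrt{r-1}$ and define

$$Ts=s+\big(\langle z,s\rangle/\rho-s_1\big)e_1+\big(\rho s_1-\langle z,s\rangle\big)z .$$

Then $T^2=I$. On $\mathcal C$, the first output has magnitude at most one, and every other coordinate moves by at most $\varepsilon=2\rho/\sqrt{r-1}$.

By Lemma 5, the same observations have two valid explanations. In one, the first source is $s_1$. In the other, it is a mixture of all the remaining sources. No estimator can decide between them, so the threshold $r^{-1/2}$ also governs the recovery of individual sources.

## 6. CONCLUSION

Under approximate scattering, Det-Max recovers the tangent facets of any polytope with an average error that is linear in the tolerance. Recovery of the whole mixing matrix depends more strongly on the polytope. At fixed inflation $\rho\le\sqrt2$, Det-Max reaches the best possible worst-case threshold for boxes and simplices. For the $\ell_1$ ball, requiring scattered outputs raises the threshold from order $r^{-1}$ to order $r^{-1/2}$.

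Two questions remain open. One is to compute such a separator efficiently without a warm start. The other is to determine the thresholds for polytopes with overlapping sparsity constraints.
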